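\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hL}{\widehat L}
\newcommand{\za}{z^{\mathrm a}}
\newcommand{\zp}{z^{\mathrm p}}

\title{Tight Classification Error Bounds for Gradient Descent\\ on Separable Data, Loss by Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the worst-case classification error of unregularized gradient descent on separable data depends on the loss used for training.
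For a smooth, convex and nonincreasing loss $\ell$, after $T$ steps of size $\eta$ on $n$ examples with margin $\gamma$, the error at confidence $1-\delta$ is of order
\[
\min_{u>0}\Big\{\frac{Q}{\gamma\eta T|\ell'(u)|}+\frac{R}{\gamma nu}\Big\}+\frac{\log(1/\delta)}{n},
\]
where $R$ and $Q$ are given by explicit formulas in $\ell'$.
The upper and lower bounds concern the same individual loss, assume nothing about the regularity of its tail, and match up to universal constants.
They do so for all Lipschitz losses, normalized as the logistic loss is, at all times, except that one transition is located only up to a constant factor in $\gamma$. After that transition they match for all losses.
As consequences, we characterize the strictly decreasing losses for which gradient descent is eventually minimax optimal, and we show that its worst-case error is at most a constant times that of $\ell_2$-regularized risk minimization, and can be smaller by a factor of $\log n$.
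\end{abstract}

\section{Introduction}

Linear classification with separable data is the basic model for studying why gradient methods generalize without regularization.
\citet{soudry2018} proved that with an exponentially tailed loss, gradient descent approaches the direction of maximum margin.
With other losses the limit can be a different direction, of much smaller margin \citep{nacson2019,ji2020}.
Finite-time guarantees were given by \citet{shamir2021}, \citet{sk2022} and \citet{telgarsky2022}.
\citet{sk2023} then bounded the population \emph{risk}, that is, the expected value of the training loss on a fresh example, for all smooth convex losses lying below a given tail function. They also showed that some loss below each tail function nearly attains their bound.

The training loss, however, is only a surrogate for the classification error, and the two can behave very differently.
The risk bounds of \citet{sk2023} diverge with the number of steps, while, as they point out, the classification error under the logistic loss stays small.
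For polynomial tails the risk bounds become vacuous after polynomially many steps, and say nothing about the classifier from then on.
Margin bounds do not settle the matter either, since they apply to all predictors with a given margin and ignore how the predictor was found.
This leaves a basic question: given a loss, a number of steps and a sample size, how accurate is the classifier that gradient descent returns?

\subsection{Our contributions}

We answer this question up to universal constant factors, in the worst case over distributions with margin $\gamma$.
Write $g=-\ell'$ and $\tau=\eta T$. Let $\lambda(x)$ be the \emph{half-life} of $g$ at $x$: the distance to the right of $x$ over which $g$ loses half of its value.
The answer involves the two numbers
\begin{equation}\label{eq:RV}
R=\sup_{x\ge0,\ \gamma\le a\le1}\min\Big\{\frac xa,\ a\tau g(x)\Big\},
\qquad
V=\sup_{x\ge0,\ \gamma\le a\le1}\min\Big\{\frac{\lambda(x)}a,\ a\tau g(x)\Big\}.
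\end{equation}
The first measures how far gradient descent can travel in $T$ steps.
The second measures how fast it can still be moving at step $T$, once it classifies the training set correctly.
We prove that the error at confidence $1-\delta$ is of order
\begin{equation}\label{eq:intro}
\min_{u>0}\Big\{\frac{Q}{\gamma\tau g(u)}+\frac{R}{\gamma nu}\Big\}+\frac{\log(1/\delta)}n,
\qquad
Q=\begin{cases}R&\text{if }\gamma\tau g(0)\lesssim nR,\\ V&\text{otherwise},\end{cases}
\end{equation}
capped at $1$. Theorems~\ref{thm:upper} and~\ref{thm:lower} are the precise statements, and Table~\ref{tab} gives examples.

The upper bound holds for every smooth, convex and nonincreasing loss, and so does the lower bound with $Q=V$.
The lower bound with $Q=R$ assumes $g\le2g(0)$, which the logistic loss satisfies.
The one case in which we do not always obtain matching bounds is therefore the early phase for losses that violate this assumption. There the gap is at most $O(\log T)$.

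\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\toprule
\bfseries Loss & \bfseries Error for $T\le2n$ & \bfseries Error for $T\ge2n$\\
\midrule
logistic & $\dfrac{\log(\gamma^2T)}{\gamma^2T}$ & $\dfrac1{\gamma^2n}\cdot\dfrac{\log(\gamma^2T)}{\log(T/n)}$\\
$g(x)=e^{-\Theta(x^\alpha)}$, with $g\le 2g(0)$ & $\dfrac{\log^{1/\alpha}(\gamma^2T)}{\gamma^2T}$ & $\dfrac1{\gamma^2n}\Big(\dfrac{\log(\gamma^2T)}{\log(T/n)}\Big)^{1/\alpha}$\\
$g(x)=\Theta(x^{-\alpha-1})$ & $(\gamma^2T)^{-\frac{\alpha+1}{\alpha+2}}$ & $(\gamma^2n)^{-\frac{\alpha+1}{\alpha+2}}$\\
squared hinge & $\dfrac1{\gamma^2T}$ & $\dfrac1{\gamma^2n}$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected classification error of gradient descent, capped at $1$, for $\eta=1/\beta$, $\gamma\le1/8$, $\gamma^2T\ge2$ and $\alpha>0$. Each entry is both an upper and a lower bound, up to constants depending on the loss.}
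\label{tab}
\end{table}

Because \eqref{eq:intro} is exact for individual losses, it answers qualitative questions as well.
Let $\mathcal E(T,n,\gamma)$ be the worst-case expected classification error of gradient descent. Recall that the minimax rate over all learning algorithms is $1/(\gamma^2n)$.

\begin{corollary}[optimal losses]\label{cor:opt}
Fix a loss with $g>0$ everywhere and a step size $\eta\le1/\beta$. Then
\[
\sup_{n\ge1,\ \gamma\le1/8}\ \limsup_{T\to\infty}\ \gamma^2n\,\mathcal E(T,n,\gamma)<\infty
\quad\Longleftrightarrow\quad
\lim_{x\to\infty}\frac{g(Kx)}{g(x)}=0\ \text{ for some }K>1.
\]
If $g$ is constant on intervals $[x_j,y_j]$ with $x_j\ge1$ and $y_j/x_j\to\infty$, then $\limsup_T\mathcal E(T,n,\frac18)\ge c$ for every $n$, where $c>0$ is universal.
\end{corollary}

The heights of these plateaus can be arbitrarily small, so such losses exist below every tail function.
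Thus an upper bound on the tail, which is what governs the risk bounds, does not even ensure that the long-run classification error tends to zero with $n$.

The second consequence compares implicit and explicit regularization.
\citet{ji2020} showed that gradient descent and the $\ell_2$ regularization path have the same limiting direction whenever either has one.
At finite times the quantity $V$ separates them.

\begin{corollary}[comparison with regularization]\label{cor:reg}
Let $\mathcal E_{\mathrm{reg}}(T,n,\gamma)$ be the worst-case expected error of the minimizer of the empirical risk plus $\|w\|^2/(2\eta T)$.
For every loss, all $T,n$, all $\eta\le1/\beta$ and all $\gamma\le1/8$, we have $\mathcal E\le C\,\mathcal E_{\mathrm{reg}}$ with a universal $C$.
For every large $n$ there are a loss, $\eta$ and $T$ for which, at $\gamma=1/8$,
\[
\mathcal E=O(\log n/n)\qquad\text{and}\qquad\mathcal E_{\mathrm{reg}}=\Omega(\log^2n/n).
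\]
\end{corollary}

The upper bound has a deterministic part and a statistical part.
The deterministic part bounds the norm of the last iterate by $O(R)$ and the norm of its gradient by $O(Q/\tau)$.
The statistical part turns these bounds into an error bound without losing a logarithm.
It approximates gradient descent by random processes that touch few examples, at a sequence of increasing accuracies, and uses each approximation to describe the next one cheaply.
For the lower bound we place three groups of examples at obtuse angles. Two of them push against the third, whose members gradient descent fits only by memorizing them one at a time.

\paragraph{Summary of contributions.}
\begin{itemize}
\item In Section~\ref{sec:upper} we prove the upper bound \eqref{eq:intro} for every smooth, convex and nonincreasing loss, with the optimal additive dependence on $\log(1/\delta)$.
\item In Section~\ref{sec:lower} we prove the matching lower bound for the same loss.
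\item In Appendix~\ref{app:cor} we derive Corollaries~\ref{cor:opt} and~\ref{cor:reg} and the rates in Table~\ref{tab}.
\end{itemize}

\subsection{Additional related work}

\paragraph{Gradient methods on separable data.}
For the logistic loss, \citet{shamir2021} obtained the error rate $1/(\gamma^2T)+1/(\gamma^2n)$ up to logarithmic factors. The first row of Table~\ref{tab} determines these factors.
For a tail $x^{-\alpha}$, the risk bound of \citet{sk2023} gives error $\widetilde O((\gamma^2n)^{-\alpha/(\alpha+2)})$ at the best stopping time. The third row shows that the true exponent is larger and that no early stopping is needed.
\citet{sk2025} extend the risk bounds to several classes.

\paragraph{Margin bounds and stability.}
For a separator of normalized margin $\hat\gamma$, the optimal uniform bound is of order $\log(e\hat\gamma^2n)/(\hat\gamma^2n)$ \citep{gkl2020,ls2025}.
Proposition~\ref{prop:gen} replaces it by $1/(\gamma\hat\gamma n)$ for the output of gradient descent, when $\hat\gamma\le\gamma$.
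That the total weight placed on the examples controls generalization is familiar from leave-one-out bounds for kernel machines \citep{jh1999,vc2000}, and nonexpansiveness of gradient steps underlies the stability analysis of \citet{hrs2016}. Those arguments give bounds in expectation.

The closest work on the statistical side is that of \citet{hk2026}, who proved the sharp high-probability margin bound for the hard-margin SVM.
We borrow their reduction to counting the deleted sets that are entirely misclassified.
Their count concerns the exact minimum-norm separator and proceeds by an entropy induction.
An iterate of gradient descent is not such a separator, so we count differently. Our argument combines random sparsification in the spirit of Maurey \citep{pisier1981} with the classical use of Perceptron updates \citep{novikoff1962} as a compression scheme.

\paragraph{Lower bounds.}
The device of letting a frequent example drag a rarer one to the wrong side comes from \citet{shamir2021} and \citet{sk2023}.
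We add a second example, tuned to exert a steady force throughout the run, and we give each rare example a private coordinate. The resulting bound remains tight after the training error has vanished.

\section{Problem Setup}

We represent a labeled example $(x,y)\in\R^d\times\{\pm1\}$ by $z=yx$. The dimension is finite but unrestricted. Examples are drawn from a distribution $\D$ satisfying the following condition.

\begin{assumption}[margin $\gamma$]
There is a unit vector $w^*$ such that $\|z\|\le1$ and $w^*\cdot z\ge\gamma>0$ almost surely.
\end{assumption}

The classification error of $w$ is $\err(w)=\Pr_{z\sim\D}(w\cdot z\le0)$.
In our lower bounds the misclassified examples have strictly negative scores, so the treatment of ties is immaterial.
Given an i.i.d.\ sample $z_1,\dots,z_n$, the empirical risk is $\hL(w)=\frac1n\sum_i\ell(w\cdot z_i)$.
The letters $c,C$ denote positive universal constants.

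\subsection{Loss functions}

\begin{definition}[loss]
A \emph{loss} is a differentiable function $\ell:\R\to\R$ such that $g=-\ell'$ is nonnegative, nonincreasing and $\beta$-Lipschitz, with $g(0)>0$.
It is \emph{normalized Lipschitz} if $g\le2g(0)$ everywhere.
Its half-life is $\lambda(x)=\sup\{h\ge0:g(x+h)\ge g(x)/2\}\in[0,\infty]$.
\end{definition}

Every $1$-Lipschitz loss with $|\ell'(0)|\ge\frac12$ is normalized Lipschitz. This is the normalization that \citet{sk2023} use for tail functions.

\subsection{Gradient Descent}

Throughout, $0<\eta\le1/\beta$, $T\ge1$ and $\tau=\eta T$. Gradient descent (GD) starts at $w_0=0$, iterates
\[
w_{t+1}=w_t-\eta\nabla\hL(w_t)=w_t+\frac\eta n\sum_{i=1}^ng(w_t\cdot z_i)\,z_i,
\]
and returns $w_T$.

\begin{definition}[rate]
Let $R$ and $V$ be as in \eqref{eq:RV}. For $Q\in\{R,V\}$ define
\[
\eps(Q)=\min_{u>0}\max\Big\{\frac{Q}{\gamma\tau g(u)},\ \frac R{\gamma nu}\Big\},
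\qquad\text{and let}\qquad
\nu=\frac{\gamma\tau g(0)}{nR}.
\]
\end{definition}

One term in the maximum is nondecreasing in $u$ and the other is decreasing. Hence the minimum is attained at the unique $\theta=\theta(Q)>0$ with $nQ\theta=R\tau g(\theta)$, and
\begin{equation}\label{eq:theta}
\eps(Q)=\frac{Q}{\gamma\tau g(\theta)}=\frac R{\gamma n\theta}.
\end{equation}
The number $\nu$ is nondecreasing in $T$ and indicates the phase of training.
The supremum defining $R$ is attained, since it can be restricted to $x\le\tau g(0)$.
The following facts are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
For every loss:
\begin{enumerate}[label=(\roman*),nosep]
\item $a\tau g(aR)\le R$ for all $a\in[\gamma,1]$;
\item $\min\{R,V\}\ge\frac12g(0)\min\{\eta/\gamma,\ \gamma\tau\}$;
\item $R/\lceil\log_2(2T)\rceil\le V\le2R$;
\item $\eps(Q)\ge\min\{1,\ 1/(3\gamma^2n)\}$ for $Q\in\{R,V\}$.
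\end{enumerate}
\end{lemma}

\section{Error Upper Bounds}\label{sec:upper}

Our first main result is the following.

\begin{theorem}\label{thm:upper}
Let $\ell$ be any loss, let $\D$ have margin $\gamma$, and let $\delta\in(0,1)$. Take $Q=R$, or, if $\nu>18$, take either $Q=R$ or $Q=V$. With probability at least $1-\delta$,
\[
\err(w_T)\le C\Big(\eps(Q)+\frac{\log(1/\delta)}n\Big).
\]
\end{theorem}

We first bound the norm of $w_T$ and the norm of its gradient. The latter limits the number of training examples with a small score. We then show that for GD these two pieces of information control the test error.

\subsection{Preliminaries: Smooth Convex Objectives}

The function $\hL$ is convex and $(1/\eta)$-smooth. We use three standard consequences \citep[see, e.g.,][]{nesterov2004,hrs2016}. The map $w\mapsto w-\eta\nabla\hL(w)$ is nonexpansive, and for all $v,w$ and all $t\ge1$,
\begin{align}
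\hL(v)&\ge\hL(w)+\nabla\hL(w)\cdot(v-w)+\tfrac\eta2\|\nabla\hL(v)-\nabla\hL(w)\|^2,\label{eq:interp}\\
\hL(w_t)&\le\hL(v)+\|v\|^2/(2\eta t).\label{eq:conv}
\end{align}
Write $s_t=\|\nabla\hL(w_t)\|$. Nonexpansiveness gives $s_{t+1}\le s_t\le s_0\le g(0)$.
Taking $v=w_t$ and $w=w_{t+1}$ in \eqref{eq:interp} gives $\hL(w_t)-\hL(w_{t+1})\ge\frac\eta2(s_t^2+s_{t+1}^2)$. Therefore
\begin{equation}\label{eq:descent}
\hL(w_t)-\hL(w_{t'})\ge\eta(t'-t)s_{t'}^2\qquad\text{for }t\le t'.
\end{equation}
Finally, taking the inner product of the gradient with $w^*$ gives
\begin{equation}\label{eq:mass}
\frac1n\sum_ig(w_t\cdot z_i)\le s_t/\gamma.
\end{equation}

\subsection{Norm and Speed of Gradient Descent}

In this subsection we assume $\gamma^2T\ge1$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:step}
\eta g(0)\le2\gamma\min\{R,V\}.
\end{equation}

\begin{lemma}\label{lem:norm}
For $1\le t\le T$ we have $\|w_t\|\le6R$ and $\eta ts_t\le9R$.
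\end{lemma}

\begin{proof}
Let $W=\max_{t\le T}\|w_t\|$, $m_{t,i}=w_t\cdot z_i$ and $\alpha_{t,i}=\frac\eta ng(m_{t,i})$.
Then $\sum_{t<T,i}\alpha_{t,i}\le w_T\cdot w^*/\gamma\le W/\gamma$.
By Jensen's inequality, the bound $\eta g(m)\le\eta g(0)+\max\{-m,0\}$, and \eqref{eq:step},
\[
\|w_{t+1}\|^2-\|w_t\|^2\le\sum_i\alpha_{t,i}\big(2m_{t,i}+\eta g(m_{t,i})\big)\le2\sum_i\alpha_{t,i}\big(\max\{m_{t,i},0\}+\gamma R\big).
\]
Suppose that $W>6R$. For a score $m\in(\gamma W/6,W]$, put $a=\max\{\gamma,m/W\}$.
Then $aR\le m\le aW$, so Lemma~\ref{lem:basic}(i) gives $mg(m)\le RW/\tau$.
We sum the last display over $t$, treating scores above and below $\gamma W/6$ separately, and obtain
\[
W^2\le2RW+2\cdot\frac{\gamma W}6\cdot\frac W\gamma+2\gamma R\cdot\frac W\gamma=4RW+\frac{W^2}3.
\]
This gives $W\le6R$, a contradiction.

For $t\ge2$ let $r=\lfloor t/2\rfloor$, so that $r(t-r)\ge2t^2/9$. By \eqref{eq:descent} and \eqref{eq:conv},
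$\eta(t-r)s_t^2\le\hL(w_r)-\hL(w_t)\le18R^2/(\eta r)$, which gives $\eta ts_t\le9R$.
For $t=1$ use \eqref{eq:step}.
\end{proof}

The next lemma is where the half-life enters. To keep a nearly constant speed over a long distance, GD must be driven by examples whose scores lie on long, nearly linear stretches of the loss.

\begin{lemma}\label{lem:speed}
If $\nu>18$, then $\tau s_T\le720V$.
\end{lemma}

\begin{proof}
We may assume $s_T\ge4V/\tau$, and we let the iteration continue beyond step $T$.
Fix $t\in[T/2,T]$ and write $s=s_t$ and $m_i=w_t\cdot z_i$.
By \eqref{eq:mass} and Lemma~\ref{lem:norm}, $g(m_i)\le18nR/(\gamma\tau)<g(0)$, so every $m_i$ is positive.
Let
\[
t'=t+\lceil16V/(\eta s)\rceil,\qquad D=\eta s(t'-t).
\]
Since $\eta s\le2V$ by \eqref{eq:step}, we have $16V\le D\le18V$. We claim that $s_{t'}\le0.95s$.

Suppose not, and let $\Delta_i=(w_{t'}-w_t)\cdot z_i$. Since $\|w_{t'}-w_t\|\le D$, we have $\Delta_i\le D$. By \eqref{eq:descent} and convexity,
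\[
0.9sD\le\hL(w_t)-\hL(w_{t'})\le\frac1n\sum_ig(m_i)\Delta_i\le sD.
\]
Hence the nonnegative numbers
\[
b_i=\ell(m_i+\Delta_i)-\ell(m_i)+g(m_i)\Delta_i=\int_0^{\Delta_i}\big(g(m_i)-g(m_i+y)\big)\,dy
\]
have average at most $0.1sD$.
If $\Delta_i>2\lambda(m_i)$, the integrand is at least $g(m_i)/2$ on the second half of the interval, so $g(m_i)\Delta_i\le4b_i$.
In all cases, then, $g(m_i)\Delta_i\le4b_i+g(m_i)\min\{2\lambda(m_i),D\}$. Averaging gives
\begin{equation}\label{eq:flat}
\frac{sD}2\le\frac1n\sum_ig(m_i)\min\{2\lambda(m_i),D\}.
\end{equation}
On the other hand, for every $x\ge0$,
\begin{equation}\label{eq:flat2}
g(x)\min\{2\lambda(x),D\}\le2\gamma Vg(x)+VD/\tau.
\end{equation}
This is clear if $\lambda(x)\le\gamma V$.
Otherwise, the definition of $V$ gives $a\tau g(x)\le V$ for every $a\in[\gamma,1]$ with $a<\lambda(x)/V$. So $\min\{1,\lambda(x)/V\}\,g(x)\le V/\tau$, and \eqref{eq:flat2} follows from $\min\{2\lambda(x),D\}\le D\min\{1,\lambda(x)/V\}$.
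Combining \eqref{eq:flat}, \eqref{eq:flat2} and \eqref{eq:mass} yields
\[
\frac{sD}2\le2Vs+\frac{VD}\tau\le\frac{sD}8+\frac{sD}4,
\]
a contradiction. This proves the claim.

Now set $t_0=\lceil T/2\rceil$ and $t_{j+1}=(t_j)'$, and let $J$ satisfy $t_J\le T<t_{J+1}$.
By the claim, $s_T\le0.95^{J-j}s_{t_j}$ for $j\le J$. Therefore
\[
\frac\tau2\le\eta(t_{J+1}-t_0)\le\sum_{j=0}^J\frac{18V}{s_{t_j}}\le\frac{360V}{s_T}.\qedhere
\]
\end{proof}

\subsection{From Training Scores to Test Error}

\begin{proposition}\label{prop:gen}
Fix $\theta>0$ and an integer $k\ge1/\gamma^2$. Let $G$ be the event that $\|w_T\|\le k\gamma\theta$ and at most $k$ training examples have $w_T\cdot z_i<\theta$. Then
\[
\Pr\big(G\text{ and }\err(w_T)>24000\,k/n\big)\le e^{-k}.
\]
\end{proposition}

The proposition follows from a deterministic count.
Let $q=500k$ and $N=n+q$, and fix vectors $z_1,\dots,z_N$ in the unit ball with $w^*\cdot z_i\ge\gamma$.
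For $B\subset[N]$ of size $q$, let $w^B$ be the output of GD on the $n$ examples outside $B$.
Call $B$ \emph{bad} if this run satisfies $G$ and $w^B\cdot z_i\le0$ for all $i\in B$.

\begin{lemma}\label{lem:count}
There are at most $17^q$ bad sets.
\end{lemma}

\begin{proof}
\emph{Step 1: a sparse simulation.}
Fix a bad set $B$ and a jump size $h>0$. Let $\tilde w_0=0$ and
\[
\tilde w_{t+1}=\tilde w_t+h\sum_{i\notin B}P_{t,i}z_i,
\qquad P_{t,i}\sim\mathrm{Poisson}\Big(\frac{\eta\,g(\tilde w_t\cdot z_i)}{nh}\Big).
\]
The variables $P_{t,i}$ are generated for all $i\in[N]$, by applying the Poisson quantile function to independent uniform seeds.
Let $J=\sum_{t<T}\sum_{i\notin B}P_{t,i}$ be the number of jumps. All moments below are finite, because $g$ grows at most linearly.

Given the past, the mean of $\tilde w_{t+1}$ is the GD step from $\tilde w_t$. Its mean squared deviation from that step is at most $h^2$ times the expected number of jumps at time $t$.
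Nonexpansiveness and induction on $t$ therefore give
\[
\E\|\tilde w_T-w^B\|^2\le h^2\,\E J.
\]
Every jump advances by at least $\gamma h$ along $w^*$, so
\[
\gamma h\,\E J\le\E[\tilde w_T\cdot w^*]\le\|w^B\|+h\sqrt{\E J}\le k\gamma\theta+\frac{\gamma h}2\,\E J+\frac h{2\gamma}.
\]
Hence $\E J\le2k\theta/h+1/\gamma^2$.

For each $j\ge1$, run this simulation with $h=4^{-j}\theta$ and its own seeds. Call its output $v_j$ and its number of jumps $J_j$.
Then $\E J_j\le3k4^j$ and $\E\|v_j-w^B\|^2\le3k\theta^24^{-j}$.
By Markov's inequality and a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:good}
J_j\le12k8^j\quad\text{and}\quad\|v_j-w^B\|^2\le12k\theta^22^{-j}\qquad\text{for all }j\ge1.
\end{equation}
By averaging, we can fix the seeds so that \eqref{eq:good} holds for at least half of the bad sets. We now encode these sets.

\emph{Step 2: the code.}
The decoder knows the vectors and the seeds.
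To run a simulation, it needs to know whether $i\in B$ only when some $P_{t,i}$ is positive.
It asks this question at most once for each $i$ during the entire decoding, and remembers the answer.
Simulation $j$ thus raises at most $12k8^j+q$ questions.
Put $\mu_j=48k2^{-j}$, and let $j^*$ be the first index with $\mu_{j^*}<1$.
In rounds $j=1,\dots,j^*$ the decoder runs simulation $j$. In round $j^*+1$ it asks about all remaining indices, after which it knows $B$.

The answers in round $1$ are given as a binary string, padded to length $96k+q$.
In round $j+1$, for $1\le j\le j^*$, encoder and decoder both maintain a vector $v$, initially equal to $v_j$. A question about $i$ is handled as follows.
\begin{itemize}
\item If $v\cdot z_i>\theta/2$, the default answer is $i\notin B$. When the default is wrong, the encoder records the position of the question within the round, and $v$ is replaced by $v-\frac\theta2z_i$.
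\item If $v\cdot z_i\le\theta/2$, the encoder appends one of three symbols to a string shared by all rounds: (a)~$i\in B$; (b)~$i\notin B$ and $w^B\cdot z_i<\theta$; (c)~$i\notin B$ and $w^B\cdot z_i\ge\theta$. In case (c), $v$ is replaced by $v+\frac\theta2z_i$.
\end{itemize}
From the two strings and the recorded positions, the decoder recovers every answer and every update. So the code determines $B$.

\emph{Step 3: counting codes.}
At an update of the first kind, $(v-w^B)\cdot z_i\ge\theta/2$, because $w^B\cdot z_i\le0$ for $i\in B$. At an update of the second kind, $(w^B-v)\cdot z_i\ge\theta/2$.
In both cases $\|v-w^B\|^2$ drops by at least $\theta^2/4$.
By \eqref{eq:good}, round $j+1$ has at most $\mu_j$ updates. In particular, the last round has none.

Symbols (a), (b) and (c) occur at most $q$, $k$ and $\sum_j\mu_j\le48k$ times, respectively. So the ternary string can be padded to length $q+49k$.
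For $1\le j<j^*$, round $j+1$ has at most $96k8^j+q\le160k8^j$ questions. The number of possible sets of recorded positions in that round is at most
\[
\big(e\cdot160k8^j/\mu_j\big)^{\mu_j}\le(10\cdot16^j)^{\mu_j}.
\]
The product of these bounds is at most $\exp\big(48k(\ln10+2\ln16)\big)\le e^{377k}$.
The number of bad sets is therefore at most
\[
2\cdot2^{96k+q}\cdot3^{q+49k}\cdot e^{377k}\le6^qe^{500k}=(6e)^q\le17^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
We use the ghost-sample argument of \citet{hk2026}. Draw $N$ i.i.d.\ examples.
The probability that the last $q$ indices form a bad set equals $\E[\mathbf 1_G\err(w_T)^q]$.
GD does not depend on the order of the sample, so every set of size $q$ has this same probability of being bad. By Lemma~\ref{lem:count},
\[
\E[\mathbf 1_G\err(w_T)^q]\le17^q\Big/\binom{n+q}q\le(17q/n)^q.
\]
By Markov's inequality, $\Pr(G\text{ and }\err(w_T)>17eq/n)\le e^{-q}\le e^{-k}$. Finally, $17eq\le24000k$.
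\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Write $\eps=\eps(Q)$ and $\theta=\theta(Q)$. We may assume $\eps<1/2$.
Then $\gamma^2T\ge1$, since otherwise Lemma~\ref{lem:basic}(ii) gives $Q\ge\gamma\tau g(0)/2$ and hence $\eps\ge1/2$.
Also, $n\eps\ge1/(3\gamma^2)$ by Lemma~\ref{lem:basic}(iv).

By Lemma~\ref{lem:norm} and \eqref{eq:theta}, $\|w_T\|\le6R=6n\eps\gamma\theta$.
By Lemmas~\ref{lem:norm} and~\ref{lem:speed}, $\tau s_T\le720Q$. So \eqref{eq:mass} and \eqref{eq:theta} give
\[
\#\{i:w_T\cdot z_i<\theta\}\le\frac{ns_T}{\gamma g(\theta)}\le720n\eps.
\]
Take $k=\lceil720n\eps+\log(1/\delta)\rceil$. Then $k\ge1/\gamma^2$, and the event $G$ holds almost surely. Proposition~\ref{prop:gen} completes the proof.
\end{proof}

\section{Error Lower Bounds}\label{sec:lower}

Our second main result shows that Theorem~\ref{thm:upper} cannot be improved for the given loss.

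\begin{theorem}\label{thm:lower}
Let $\ell$ be any loss, $\gamma\le1/8$ and $0<\delta\le1/2$. Take $Q=V$, or, if $\ell$ is normalized Lipschitz and $\nu\le1/20000$, take either $Q=V$ or $Q=R$.
There is a finitely supported distribution with margin $\gamma$ such that, with probability at least $\delta$,
\[
\err(w_T)\ge c\min\Big\{1,\ \eps(Q)+\frac{\log(1/\delta)}n\Big\}.
\]
\end{theorem}

The two theorems match for every loss when $\nu>18$, and for every normalized Lipschitz loss when $\nu\le1/20000$.
For normalized Lipschitz losses, the range in between costs only a constant factor in the margin.
Indeed, replacing $\gamma$ by $\gamma/360000$ does not decrease $R$ or $\eps(R)$, and it brings $\nu$ down to at most $1/20000$. So the upper bound for margin $\gamma$ is attained at this smaller margin.
In all cases the two bounds are within a factor $O(\log(2T))$, by Lemma~\ref{lem:basic}(iii).

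We now describe the construction. Write $\eps=\eps(Q)$ and $\theta=\theta(Q)$, and let $\kappa=10^{-6}$.
Take a maximizer $(x_0,a)$ in the definition of $R$, and replace $a$ by $\min\{a,1/2\}$. Then $a\in[\gamma,1/2]$ and
\begin{equation}\label{eq:anchorchoice}
x_0/a\ge R,\qquad a\tau g(x_0)\ge R/2.
\end{equation}
Let $b\in[\gamma,1/2]$ be a parameter, and let $e_0,e_1,e_2,f_1,\dots,f_{10n^2}$ be orthonormal. Define
\[
\za=\gamma e_0+ae_1,\qquad
\zp=\gamma e_0-2\gamma e_1+be_2,\qquad
\zeta=\gamma e_0-2\gamma e_1-6\gamma e_2,\qquad
y_j=\zeta+\tfrac12f_j.
\]
We call $\za$ the \emph{anchor}, $\zp$ the \emph{pusher}, and the $y_j$ the \emph{rare examples}.
All these vectors lie in the unit ball and have margin $\gamma$ with respect to $e_0$. Moreover,
\begin{equation}\label{eq:gram}
\begin{gathered}
\|\za\|^2\le2a^2,\qquad\|\zp\|^2\le6b^2,\qquad\|\zeta\|^2=41\gamma^2,\\
\za\cdot\zp\le-\gamma a,\qquad\za\cdot\zeta\le-\gamma a,\qquad\zp\cdot\zeta\le-\gamma b.
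\end{gathered}
\end{equation}
A rare example that is absent from the sample has score $w_T\cdot\zeta$, and we want this to be negative.
The anchor lowers it by about $\gamma R$. The pusher stops the observed rare examples from collecting enough weight to undo this.

Call a sample \emph{typical} if it consists of at least $n/4$ anchors, some number $n_{\mathrm p}$ of pushers, and $k\le\kappa n\min\{1,\eps\}$ distinct rare examples.
By symmetry, on such a sample
\[
w_t=A_t\za+B_t\zp+\alpha_t\sum_{j\text{ observed}}y_j,
\]
where the coefficients are the accumulated gradient weights. They are nonnegative and nondecreasing in $t$.
By \eqref{eq:gram}, $w_s\cdot\za\le2a^2A_t$ for all $s\le t$. So either $2a^2A_t\ge x_0$ or $A_t\ge\eta tg(x_0)/4$. In both cases \eqref{eq:anchorchoice} gives
\begin{equation}\label{eq:anchor}
aA_t\ge\frac tT\cdot\frac R8\qquad\text{for }t\le T.
\end{equation}

We will also use the following comparison. Let $0\le h\le\eta$ and $u,r\ge0$, and suppose that $m_0=0$ and, for all $t<T$,
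\begin{equation}\label{eq:compare}
m_{t+1}\le m_t+hg(m_t)-F_t\qquad\text{and}\qquad hg(u)-F_t\le r.
\end{equation}
Then $m_t\le u+tr$ for all $t\le T$. This follows by induction, since $m\mapsto m+hg(m)$ is nondecreasing and $g(u+tr)\le g(u)$.

\begin{lemma}\label{lem:rare}
On a typical sample, $w_T\cdot\zeta<0$ provided that either $\theta\ge82\kappa\gamma Q$, or
\begin{equation}\label{eq:force}
b\,\frac{n_{\mathrm p}}n\,\tau g(w_t\cdot\zp)\ge\frac{\min\{Q,\gamma\tau g(0)\}}{400}\qquad\text{for all }t<T.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:gram} and \eqref{eq:anchor},
\begin{equation}\label{eq:unseen}
w_T\cdot\zeta\le41\gamma^2k\alpha_T-\gamma R/8,
\end{equation}
so we may assume $k\ge1$.
The observed rare examples share the score $m_t=w_t\cdot\zeta+\alpha_t/4$. It satisfies the first inequality in \eqref{eq:compare} with
\[
h=\frac\eta n\Big(41\gamma^2k+\frac14\Big)\le\eta,\qquad F_t=\gamma b\,\eta\,\frac{n_{\mathrm p}}n\,g(w_t\cdot\zp).
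\]
By \eqref{eq:theta} and $Q\le2R$,
\[
41\gamma^2\,\frac kn\,\tau g(\theta)\le41\kappa\gamma\min\{Q,\gamma\tau g(0)\},
\qquad
\frac{\tau g(\theta)}{4n}=\frac{Q\theta}{4R}\le\frac\theta2.
\]
The first quantity is at most $\theta/2$ under the first hypothesis, and at most $TF_t$ under \eqref{eq:force}.
Either way $hg(\theta)-F_t\le\theta/T$, and the comparison gives $m_T\le2\theta$.

Suppose that $w_T\cdot\zeta\ge0$. Then $\alpha_T\le8\theta$, so $k\alpha_T\le8\kappa n\eps\theta=8\kappa R/\gamma$.
Now \eqref{eq:unseen} gives $w_T\cdot\zeta\le(328\kappa-\frac18)\gamma R<0$, a contradiction.
\end{proof}

It remains to tune the pusher. For $Q=V$ we let it move slowly along a long, nearly linear stretch of the loss. For $Q=R$ we let the anchor hold it at a nonpositive score.

\begin{lemma}\label{lem:pusher}
Let $Q$ be as in Theorem~\ref{thm:lower}, and assume $n\ge20000$ in the case $Q=R$.
There are $b\in[\gamma,1/2]$ and $\pi\in[0,1/25]$, with $\pi=0$ or $\pi n\ge100$, such that $w_T\cdot\zeta<0$ on every typical sample with $\pi n/2\le n_{\mathrm p}\le2\pi n$.
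\end{lemma}

\begin{proof}
In each case we verify a hypothesis of Lemma~\ref{lem:rare}.

\emph{The case $Q=V$.}
Choose $x\ge0$ and $b\in[\gamma,1/2]$ with $\min\{\lambda(x)/b,\ b\tau g(x)\}\ge V/4$. Let $\pi_0=V/(100\,b\tau g(x))\le1/25$.

If $\pi_0n\ge100$, take $\pi=\pi_0$. Apply \eqref{eq:compare} to $m_t=w_t\cdot\zp$, with $h=\eta\|\zp\|^2n_{\mathrm p}/n$, $F_t=0$, $u=x$ and $r=hg(x)$. This gives
\[
w_t\cdot\zp\le x+12b^2\pi\tau g(x)=x+0.12\,bV\le x+\lambda(x).
\]
So $g(w_t\cdot\zp)\ge g(x)/2$, and the left side of \eqref{eq:force} is at least $b\pi\tau g(x)/4=V/400$.

If $\pi_0n<100$, take $\pi=0$. In this case $\tau g(x)>nV/5000$.
Since $\gamma V/4\le\lambda(x)$, we have $g(\gamma V/4)\ge g(x+\gamma V/4)\ge g(x)/2$. Hence either $\theta\ge\gamma V/4$, or
\[
\theta=\frac{R\tau g(\theta)}{nV}>\frac R{10^4}\ge\frac{4\gamma V}{10^4},
\]
where we used $V\le2R$ and $\gamma\le1/8$. Both alternatives give $\theta\ge82\kappa\gamma V$.

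\emph{The case $Q=R$.}
Let $b=\gamma$, $Q'=\min\{R,\gamma\tau g(0)\}$ and $\pi=Q'/(200\gamma\tau g(0))\le1/200$. Then $\pi n=\min\{1/\nu,n\}/200\ge100$.
Since $g\le2g(0)$, we have $B_t\le4\pi\eta tg(0)\le(t/T)R/(50\gamma)$. By \eqref{eq:gram} and \eqref{eq:anchor},
\[
w_t\cdot\zp\le6\gamma^2B_t-\gamma aA_t\le\frac tT\,\gamma R\Big(\frac6{50}-\frac18\Big)\le0.
\]
So the left side of \eqref{eq:force} is at least $\gamma\pi\tau g(0)/2=Q'/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to attain each of the two terms with some distribution.

For the confidence term, give mass $p=\min\{1/2,\ \log(1/\delta)/(2n)\}$ to $\zeta$ and the rest to $\za$.
With probability $(1-p)^n\ge e^{-2pn}\ge\delta$, the sample contains only anchors.
Then $w_T$ is a positive multiple of $\za$ and misclassifies $\zeta$, so $\err(w_T)\ge p$.
For $n<20000$ this is a constant, which proves the theorem. So assume $n\ge20000$.

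For the main term, take $b$ and $\pi$ from Lemma~\ref{lem:pusher}, and let $p=\kappa\min\{1,\eps\}/10$.
Give mass $\pi$ to the pusher, spread mass $p$ uniformly over the $10n^2$ rare examples, and give the rest to the anchor.
By Markov's inequality, more than $10pn$ rare examples appear with probability at most $0.1$, and fewer than $n/4$ anchors appear with probability at most $\frac43(\pi+p)\le0.06$.
Some rare example repeats with probability at most $0.05$.
By Chebyshev's inequality, $n_{\mathrm p}\notin[\pi n/2,2\pi n]$ with probability at most $0.04$.

Thus with probability at least $3/4$, Lemma~\ref{lem:pusher} applies and $w_T\cdot\zeta<0$.
Every unobserved rare example is then misclassified, and these have total mass at least $0.9p$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We first record a pigeonhole fact. Let $0\le x<y$, let $J\ge1$ be an integer, and suppose that $g(y)\ge2^{-J}g(x)$.
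If $[x,y]$ is split into $J$ equal intervals, then $g$ drops by a factor of at most $2$ on one of them. Using its left endpoint in the definition of $V$ gives
\begin{equation}\label{eq:pigeon}
V\ge\min\Big\{\frac{y-x}{aJ},\ a\tau g(y)\Big\}\qquad\text{for all }a\in[\gamma,1].
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) For $x>aR$, the definition of $R$ forces $a\tau g(x)\le R$. Let $x$ decrease to $aR$.

(ii) Let $x_1=\eta g(0)/2$. By smoothness $g(x_1)\ge g(0)/2$, and so $\lambda(0)\ge x_1$. Use $(x,a)=(x_1,\gamma)$ in the definition of $R$, and $(x,a)=(0,\gamma)$ in that of $V$.

(iii) For every finite $h\in[0,\lambda(x)]$,
\[
\min\{h/a,\ a\tau g(x)\}\le2\min\{(x+h)/a,\ a\tau g(x+h)\}\le2R.
\]
Hence $V\le2R$. Next, the choice $(x_1,1)$ shows that $R\ge\eta g(0)/2$. If $(x_0,a)$ attains $R$, then $g(x_0)\ge R/\tau\ge g(0)/(2T)$. Apply \eqref{eq:pigeon} to $[0,x_0]$ with $J=\lceil\log_2(2T)\rceil$.

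(iv) It suffices to show that $\gamma\tau g(3\gamma R)\le Q$. Indeed, the first term in the definition of $\eps(Q)$ is then at least $1$ for $u\ge3\gamma R$, and the second is at least $1/(3\gamma^2n)$ for $u\le3\gamma R$.
For $Q=R$ the inequality follows from (i).
For $Q=V$, suppose that it fails. Then every $x\in[0,3\gamma R]$ has $\lambda(x)\le\gamma V$, and hence $g(x+\gamma V)\le g(x)/2$.
With $j=\lfloor2R/V\rfloor$, part (i) gives
\[
V<\gamma\tau g(3\gamma R)\le2^{-j}\gamma\tau g(\gamma R)\le2^{-j}R.
\]
This contradicts $2^j\ge j+1>2R/V$.
\end{proof}

\section{Proofs of the Consequences}\label{app:cor}

Integrate the tail bound of Theorem~\ref{thm:upper}, absorbing the resulting $1/n$ by Lemma~\ref{lem:basic}(iv), and take $\delta=1/2$ in Theorem~\ref{thm:lower}. For $\gamma\le1/8$ this gives
\[
\mathcal E\le C\min\{1,\eps(Q)\}\qquad\text{and}\qquad\mathcal E\ge c\min\{1,\eps(Q)\},
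\]
each for the values of $Q$ that the respective theorem allows.

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Suppose that $g(Kx)/g(x)\to0$, and fix $n$ and $\gamma$.
The number $\theta=\theta(R)$ solves $\theta=\tau g(\theta)/n$, so it tends to infinity with $T$.
For large $T$ we therefore have $\tau g(K\theta)\le\tau g(\theta)/n=\theta$.
Splitting the supremum in \eqref{eq:RV} at $x=K\theta$ gives $R\le K\theta/\gamma$. Thus $\eps(R)\le K/(\gamma^2n)$.

For the converse, let $\gamma=1/8$. Suppose that $K\ge2$, that $J\ge1$ is an integer, and that $g(Kx)\ge2^{-J}g(x)$ with $Kx\ge\eta g(0)$.
Choose $T=\lceil Kx/(\eta g(Kx))\rceil$, so that $Kx\le\tau g(Kx)\le2Kx$.
Taking $a=1$ in \eqref{eq:RV} and \eqref{eq:pigeon} gives $R\ge Kx$ and $V\ge Kx/(2J)$. Considering $u\le x$ and $u\ge x$ separately, we obtain
\begin{equation}\label{eq:converse}
\eps(V)\ge\min\Big\{\frac{8K}n,\ \frac2{J2^J}\Big\}.
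\end{equation}
If the limit condition fails, then for every integer $K\ge2$ there is a $J$ for which this applies at arbitrarily large $x$, and hence at arbitrarily large $T$.
With $n=4KJ2^J$ we get $\limsup_T\gamma^2n\,\mathcal E\ge cK/8$, which is unbounded in $K$.

For the last claim, apply \eqref{eq:converse} with $x=x_j$, $K=y_j/x_j$ and $J=1$. It gives $\eps(V)\ge1$ for all large $j$, and the corresponding values of $T$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
The regularized minimizer satisfies $w=\frac\tau n\sum_ig(w\cdot z_i)z_i$.
Use the distribution from the proof of Theorem~\ref{thm:lower}, with $\eps=\eps(R)$, $\theta=\theta(R)$ and no pusher. The sample is typical with probability at least $3/4$.
On a typical sample the anchor's coefficient satisfies $A\ge\frac\tau4g(2a^2A)$, so $aA\ge R/8$ as in \eqref{eq:anchor}.

Suppose that $w\cdot\zeta\ge0$. The coefficient $\alpha$ of each observed rare example then satisfies $\alpha\le\frac\tau ng(\alpha/4)$, which forces $\alpha\le4\theta$.
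Hence $w\cdot\zeta\le164\gamma^2k\theta-\gamma R/8<0$, a contradiction.
So $\mathcal E_{\mathrm{reg}}\ge c\min\{1,\eps(R)\}$ for every loss, which proves the first claim.

For the second claim let $\beta=\eta=1$, $T=\lceil n^3/\log n\rceil$, and
\[
g(x)=\min\big\{1,\ \max\{1-x,\ e^{-x/n}/n\}\big\}.
\]
For $x\ge1$ we have $\tau g(x)=\Theta(n^2e^{-x/n}/\log n)$. It follows that $R=\Theta(n\log n)$, and that $\nu>18$ for large $n$.
Also $\lambda(x)\le n$ for $x\ge0$, so $V\le8n$. The choice $u=n$ gives $\eps(V)=O(\log n/n)$.
In the definition of $\eps(R)$, the first term is $\Omega(\log^2n/n)$ for $u\ge1$, and the second exceeds $1$ for $u\le1$.
\end{proof}

\paragraph{The rates in Table~\ref{tab}.}
Here constants may depend on the loss. Let $\rho(s)$ be the solution of $x=sg(x)$. Then
\[
R=\max_{a\in[\gamma,1]}\frac{\rho(a^2\tau)}a,\qquad\theta(Q)=\rho\Big(\frac{\tau R}{nQ}\Big).
\]
In every row $\rho(s)\asymp s$ for $s\le2$. For $s\ge2$, $\rho(s)$ is of order $\log s$, $\log^{1/\alpha}s$, $s^{1/(\alpha+2)}$ and $1$ in the four rows, respectively.
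Since $\gamma^2T\ge2$, this gives $R\asymp\rho(\gamma^2T)/\gamma$, and the entries of the table are
\[
\eps(R)\asymp\frac{\rho(\gamma^2T)}{\gamma^2n\,\rho(T/n)}.
\]
They are upper bounds by Theorem~\ref{thm:upper}.

For the lower bounds, note that $V\gtrsim1/\gamma$ by Lemma~\ref{lem:basic}(ii). For the squared hinge this already gives $V\asymp R$.
For polynomial tails, $V\asymp R$ follows from \eqref{eq:pigeon} on $[x_0/2,x_0]$, where $(x_0,a)$ attains $R$.
In the first two rows, Theorem~\ref{thm:lower} applies with $Q=R$ if $\nu\le1/20000$.
Otherwise $T/n\gtrsim R/\gamma\gtrsim R/V\gtrsim1$. Then $\theta(V)\le\rho(O((T/n)^2))\lesssim\rho(T/n)$, and so $\eps(V)\asymp\eps(R)$.

\end{document}
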